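\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Irregular Stochastic Linear Quadratic Control with Pathwise Finite Energy: Terminal Constraint and Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
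Zhang and Xu traced the irregularity of a stochastic linear quadratic (LQ) problem to a terminal constraint $Mx(T)=0$. This paper determines when such a constraint can be met by a control whose energy is finite almost surely. The system has one Brownian motion and deterministic analytic coefficients, and no rank assumption is made. At most $n$ layers, where $n$ is the state dimension, uncover the terminal constraints hidden behind the given one and lead to a zero--one law. From a given initial state, either every control violates the constraint with probability one, or a linear feedback with deterministic gain meets it with probability one. For constant coefficients and positive semi-definite weights, we deduce necessary and sufficient conditions for solvability of the irregular LQ problem in this control class at each initial pair, and an optimal state feedback whenever an optimal control exists. Solvability for all initial states is decided by finitely many rank computations that do not involve the horizon. The optimal cost in this class can be lower than in the usual mean-square class, for which we show that no rank test exists.
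\end{abstract}

\begin{IEEEkeywords}
Irregular LQ control; Terminal constraint; Riccati equation; Open-loop solvability; Closed-loop solvability.
\end{IEEEkeywords}

\section{Introduction}

Let the state $x\in\RR^n$ and the control $u\in\RR^m$ be related by
\begin{equation}
dx=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(t_0)=x_0, \label{sys}
\end{equation}
where $w$ is a scalar Brownian motion, the coefficients are deterministic and $t_0<T$. With weights $Q,R,H\ge0$, the cost is
\begin{equation}
J(t_0,x_0;u)=E\int_{t_0}^T(x'Qx+u'Ru)\,dt+Ex'(T)Hx(T)\in[0,\infty]. \label{cost}
\end{equation}
The energy of a progressively measurable control is $\mathcal E(u)=\int_{t_0}^T|u|^2dt$. Put
\[
\cU_0=\{u:\mathcal E(u)<\infty\ \text{a.s.}\},\qquad \cU_p=\{u:E[\mathcal E(u)^{p/2}]<\infty\}\quad(p>0).
\]

\textbf{Problem (IR-LQ):} Let all coefficients and weights be constant. Given $(t_0,x_0)$, decide whether
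\[
V(t_0,x_0)=\inf_{u\in\cU_0}J(t_0,x_0;u)
\]
is attained, and construct a minimizer if it is.

When $R>0$, a control of finite cost lies in the mean-square class $\cU_2$, so the choice of class does not matter. When $R$ is singular, it does. The earlier work falls into three groups.
\begin{itemize}
\item For deterministic time-invariant systems, singular LQ control is settled by finite subspace algorithms \cite{HS,WKS}.

\item For stochastic systems with controls in $\cU_2$, Sun, Li and Yong \cite{SLY} characterized open-loop solvability by the convergence of a minimizing sequence. Feedback representations were obtained in \cite{WSY}, and a Riccati equation with a measure term for the value in \cite{ZYM}. Zhang and Xu \cite{ZX} sought a finite procedure. Their multi-layer optimization ends with a regular Riccati equation and a terminal constraint $Mx(T)=0$, which they examine when the remaining control enters the diffusion with full row rank. In the sufficient condition of \cite{ZX2}, this constraint is a hypothesis.

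\item Controllability to all random targets is studied in \cite{Peng,WYYY}. For constant coefficients, L\"u and Wang \cite{LW} recently found a rank criterion for $x(T)=0$ in $\cU_2$, which is the case $M=I$. Sufficient conditions for steering with probability one are given in \cite{BT}. With pathwise finite energy, the targets reachable by $dx=u\,dw$ and by $dx=u\,dt$ are studied in \cite{Dudley} and \cite{BZ}, respectively. We know of no criterion in this class for a general system and a general $M$.
\end{itemize}

One would like to settle solvability by a \emph{rank test}. By this we mean a procedure made of arithmetic operations and tests for zero, whose length is bounded in terms of $n$ and $m$. In $\cU_2$ this cannot be done.

\emph{Example 1:} For $\alpha>0$, let
\[
dx_1=u\,dt,\qquad dx_2=u\,dw,\qquad dx_3=x_2\,dt+\alpha x_1\,dw,\qquad J=Ex_3(T)^2 .
\]
The process $y=x_3+(T-t)x_2$ obeys $dy=[(T-t)u+\alpha x_1]dw$. Hence, on $\cU_2$,
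\[
J=y(t_0)^2+E\int_{t_0}^T[(T-t)u+\alpha x_1]^2dt .
\]
The integral vanishes only for $u=-\alpha x_1/(T-t)$, which makes $x_1$ proportional to $(T-t)^\alpha$. Switching this feedback off shortly before $T$ shows that the infimum is $y(t_0)^2$. If $x_1(t_0)\neq0$, it is attained in $\cU_2$ exactly when $\alpha>1/2$. A rank test would give the same answer for all but finitely many $\alpha$.

This paper shows that in $\cU_0$ the picture of finitely many layers and a terminal constraint is exact. Firstly, for analytic coefficients and any $M$, Theorem \ref{thm:tc} identifies the initial states from which $Mx(T)=0$ can be achieved. From all other states the constraint fails almost surely under every control. This is the main result. Secondly, for Problem (IR-LQ), Theorem \ref{thm:all} gives a rank test for solvability at all initial states. Thirdly, Theorem \ref{thm:pair} characterizes solvability at each initial pair and shows that linear state feedback suffices. The optimal controls can be taken in $\cU_p$ for any prescribed $p<1$. Their mean energy may be infinite, and their cost may be below the infimum over $\cU_2$. Indefinite weights are not treated.

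Several tools are borrowed. The reduction in Section III combines the geometric method of \cite{HS,WKS} with doubling strategies \cite{Dudley,HK}. Section IV uses stabilization by noise \cite{Khas}, the weighted scaling of hypoelliptic theory \cite{RS}, and gains that switch at dyadic times, as in \cite{LW}. Section V uses the idea of Silverman's structure algorithm \cite{Sil}.

Section II collects definitions and known facts. Section III reduces optimality to constraints, and Section IV solves the terminal constraint. Section V gives the solvability conditions. Examples and conclusions follow in Sections VI and VII.

A prime denotes transposition, a dagger the Moore--Penrose inverse, and $|\cdot|$ the Euclidean or operator norm. The unit vectors are $e_i$, and $\cF_t$ is the augmented filtration of $w$. The letter $c$ denotes constants that may change from line to line.

\section{Definitions and Preliminaries}

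By localization, (\ref{sys}) has a unique continuous solution for each $u\in\cU_0$, and this solution is linear in $(x_0,u)$.

\begin{definition}
Problem (IR-LQ) is open-loop solvable at $(t_0,x_0)$ if some $u\in\cU_0$ has $J(t_0,x_0;u)=V(t_0,x_0)$. Such a control is called optimal.
\end{definition}

\begin{definition}
A gain is a deterministic measurable matrix function $\cK$ that is bounded on compact subsets of $[t_0,T)$. Problem (IR-LQ) is closed-loop solvable in $\cU_p$ on $[t_0,T]$ if there is a gain such that, for every $x_0$, the control $u=\cK x$ belongs to $\cU_p$ and is optimal.
\end{definition}

As in \cite{ZX}, integrability up to $T$ is required of the control and not of the gain.

\begin{lemma}[{\cite[Ch.~1]{YZ}}]\label{lem:sde}
Let $A,\bar A$ be bounded and deterministic on $[a,b]$. The solution of $dx=(Ax+f)dt+(\bar Ax+g)dw$ satisfies
\[
E\sup_{[a,b]}|x|^2\le cE\Big[|x(a)|^2+\Big(\int_a^b|f|dt\Big)^2+\int_a^b|g|^2dt\Big],
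\]
where $c$ depends only on bounds for $A$, $\bar A$ and $b-a$. The transition matrix of the homogeneous equation from $a$ to $b$ is a.s.\ invertible and independent of $\cF_a$.
\end{lemma}

In particular, a uniform change of size $\varepsilon$ in the coefficients changes the transition matrix by $O(\varepsilon)$ in $L^2$.

\begin{lemma}\label{lem:chaos}
For each $j$ there is $c_j>0$ such that $\PP(\phi^2\ge\frac14E\phi^2)\ge c_j$ for every sum $\phi$ of multiple Wiener integrals of orders $0,\dots,j$.
\end{lemma}

This follows from the Paley--Zygmund inequality and the equivalence of the $L^2$ and $L^4$ norms on such sums \cite[Thm.~5.10]{Janson}. For $0<p<1$ and random matrices $X,Y$ we also use
\begin{equation}
E|X+Y|^p\le E|X|^p+E|Y|^p,\qquad E|X|^p\le(E|X|^2)^{p/2},\qquad E|XY|^p\le E|X|^pE|Y|^p, \label{pineq}
\end{equation}
the last inequality for independent $X$ and $Y$.

\section{Reduction to a Regular Riccati Equation}

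In this auxiliary section the coefficients are constant. Let $\cS_0=\{0\}$ and
\begin{equation}
\cS_{k+1}=\cS_k+B\ker R+\bar B\ker R+A(\cS_k\cap\ker Q)+\bar A(\cS_k\cap\ker Q). \label{S}
\end{equation}
The sequence is stationary from $\cS=\cS_n$ on. Let $\Sigma$ be the orthogonal projector onto $\cS$, let $\Pi=I-\Sigma$, and put
\begin{equation}
M=H\Sigma(\Sigma H\Sigma)^\dagger\Sigma H. \label{M}
\end{equation}
Then $0\le M\le H$ and $(H-M)\Sigma=0$. Denote
\[
A_r=\Pi A\Pi,\quad \bar A_r=\Pi\bar A\Pi,\quad B_r=\Pi[A\Sigma\ \ B],\quad \bar B_r=\Pi[\bar A\Sigma\ \ \bar B],
\]
\[
L=\begin{bmatrix}Q^{1/2}\Pi\\0\end{bmatrix},\qquad N=\begin{bmatrix}Q^{1/2}\Sigma&0\\0&R^{1/2}\end{bmatrix}.
\]
With $\xi=\Pi x$ and $v=(x',u')'$ we have
\begin{equation}
d\xi=(A_r\xi+B_rv)dt+(\bar A_r\xi+\bar B_rv)dw,\qquad x'Qx+u'Ru=|L\xi+Nv|^2 . \label{red}
\end{equation}
By (\ref{S}), $B_r$ and $\bar B_r$ vanish on $\ker N$. If $v\in(\ker N)^\perp$ is regarded as a free control, (\ref{red}) is an LQ problem on $\cS^\perp$ with nonnegative cost and positive definite control weight. By the classical theory \cite[Ch.~6]{YZ}, the equation
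\begin{gather}
0=\dot P+A_r'P+PA_r+\bar A_r'P\bar A_r+L'L-\Gamma'\Upsilon^\dagger\Gamma,\qquad P(T)=H-M, \label{ric}\\
\Upsilon=N'N+\bar B_r'P\bar B_r,\qquad \Gamma=B_r'P+\bar B_r'P\bar A_r+N'L,\nonumber
\end{gather}
has a unique solution $P=\Pi P\Pi\ge0$ for all $t\le T$. It is regular, that is, $\Range\Gamma\subseteq\Range\Upsilon$. Since $\ker\Upsilon=\ker N$ is constant, $P$ and $K=-\Upsilon^\dagger\Gamma$ are analytic. Note that $K=K\Pi$. Let $K_1$ consist of the first $n$ rows of $K$, and $K_2$ of the last $m$.

\begin{theorem}\label{thm:red}
For Problem (IR-LQ), $V(t_0,x_0)=x_0'P(t_0)x_0$. A control $u\in\cU_0$ is optimal if and only if, almost surely,
\begin{equation}
R(u-K_2x)=0\ \text{ a.e.},\qquad Q\Sigma(x-K_1x)=0\ \text{ on }[t_0,T],\qquad Mx(T)=0. \label{opt}
\end{equation}
\end{theorem}

\emph{Proof.} Suppose $J<\infty$, so that $y=L\xi+Nv$ is square integrable. In the equation for $\xi$ we may replace $v$ by $N^\dagger(y-L\xi)$. Lemma \ref{lem:sde} then gives $E\sup|\xi|^2<\infty$, and $Nv$ is square integrable. Completing the square gives
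\begin{equation}
J=x_0'P(t_0)x_0+E\int_{t_0}^T(v-K\xi)'\Upsilon(v-K\xi)dt+Ex'(T)Mx(T). \label{square}
\end{equation}
If (\ref{opt}) holds, then
\begin{equation}
d\xi=A_c\xi\,dt+\bar A_c\xi\,dw,\qquad \xi(t_0)=\Pi x_0,\qquad A_c=A_r+B_rK,\quad\bar A_c=\bar A_r+\bar B_rK, \label{xi}
\end{equation}
and $J$ is finite. It therefore remains to prove $V\le x_0'P(t_0)x_0$.

On an interval $[0,h]$ use the seminorm given by $\|x,u\|_h^2=E\int_0^h(x'Qx+u'Ru)dt+E|x(h)|^2$. Let $\cZ$ be the subspace of initial states for which $\inf_{u\in\cU_0}\|x,u\|_h=0$ for every $h>0$. A control on $[0,h]$ can be shifted to any later interval, where it is independent of the past.

\emph{Step 1.} Let $\cY\subseteq\cZ$ be a subspace and $\Pi_\cY$ the orthogonal projector onto $\cY^\perp$. Take square integrable adapted processes $u$ and $\sigma$, where $\sigma$ has values in $\cY$ and has a freely chosen end value $\sigma(h)\in L^2(\cF_h;\cY)$. Define $x=\xi+\sigma$ by
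\[
d\xi=\Pi_\cY[(Ax+Bu)dt+(\bar Ax+\bar Bu)dw],\qquad \xi(0)=\Pi_\cY x_0 .
\]
We claim that this \emph{relaxed motion} $(x,u)$ is a limit, in the seminorm, of solutions of (\ref{sys}) from $x_0$ with controls in $\cU_0$.

By Lemma \ref{lem:sde} and density, we may assume that $\sigma$ is absolutely continuous on $[0,h]$, has a square integrable derivative, and satisfies $\sigma(0)=x_0-\xi(0)$. To obtain such an approximation, average $\sigma$ over a short trailing window and interpolate linearly near both ends, using $E[\sigma(h)|\cF_{h-\delta}]$ as the new end value. Then $x$ solves (\ref{sys}) with an extra term $d\mu$, where $\mu$ is $\cY$-valued and continuous in mean square, and $\mu(0)=0$.

Freeze $\mu$ at its value at the latest point of a grid $0=s_0<\dots<s_l<h$. By Gronwall's inequality, the resulting state $\hat x$ satisfies $\sup_tE|\hat x-x|^2\to0$ as the mesh tends to zero. The process $\hat x$ solves (\ref{sys}) except for jumps $\mu_i\in L^2(\cF_{s_i};\cY)$. Expand $-\mu_i$ in a basis of $\cZ$, and combine the corresponding shifted controls. By independence, this gives a solution $(x_i,u_i)$ on $[s_i,h]$ with $x_i(s_i)=-\mu_i$ and arbitrarily small seminorm. Extend it by zero before $s_i$. Then $(\hat x+\sum x_i,u+\sum u_i)$ has no jumps and solves (\ref{sys}). This proves the claim.

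\emph{Step 2.} We show that $\cS\subseteq\cZ$. Let $z\in\cZ\cap\ker Q$ and $u_0\in\ker R$, and put $f=\Pi_\cZ(Az+Bu_0)$ and $g=\Pi_\cZ(\bar Az+\bar Bu_0)$. By (\ref{S}) it suffices to prove $f=g=0$. Use relaxed motions with $\cY=\cZ$, $(\sigma,u)=\alpha(t)(z,u_0)$ and end value $\sigma(h)=0$. Their running cost is $\xi'Q\xi$, and
\[
d\xi=(\Pi_\cZ A\xi+\alpha f)dt+(\Pi_\cZ\bar A\xi+\alpha g)dw .
\]
Start from $g$ and choose $\alpha$ by martingale representation so that $\int_0^h\alpha\,dw=\operatorname{sign}w(h)$. Then $E\int\alpha^2dt=1$. For $h\le1$ we get $E\sup|\xi|^2\le c$ and $E|\xi(h)-\zeta g|^2\le ch$, where $\zeta=1+\operatorname{sign}w(h)$. By Step 1, for each $\varepsilon>0$ and all small $h$, some control in $\cU_0$ takes $g$ to $\zeta g+\eta$ with running cost at most $\varepsilon^2$ and $E|\eta|^2\le\varepsilon^2$.

Place such controls, with tolerances $\varepsilon4^{-k}$ for $k\ge1$, on consecutive intervals whose total length is less than a given horizon. Multiply the $k$th control by $\pi_k=\zeta_1\cdots\zeta_{k-1}$. Almost surely $\pi_k=0$ for large $k$, so the combined control lies in $\cU_0$. Its state is $\sum_k\pi_kx^{(k)}$, where $x^{(k)}$ is zero before the $k$th interval, is the $k$th motion on it, and is the free motion from $\eta_k$ after it. Since $\pi_k$ is independent of $x^{(k)}$ and $E\pi_k^2=2^{k-1}$, the seminorm is at most $c\varepsilon\sum_k2^{k/2}4^{-k}$. Thus $g\in\cZ\cap\cZ^\perp=\{0\}$.

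Now start from $f$ and take $\alpha=-1/h$. As $g=0$, we have $E\sup|\xi|^2\le c$ and $E|\xi(h)|^2\le ch$. Apply Step 1, use zero control after time $h$, and let $h\to0$. This gives $f\in\cZ$, so $f=0$.

\emph{Step 3.} Take $\cY=\cS$ and let $\xi$ solve (\ref{xi}). Put $\sigma=\Sigma K_1\xi$ and $u=K_2\xi$, with end value $\sigma(T)=-(\Sigma H\Sigma)^\dagger\Sigma H\xi(T)$. This relaxed motion has $Mx(T)=0$ and cost $x_0'P(t_0)x_0$. Step 1 gives the required bound. \done

\section{Solution to the Terminal Constraint}

In this section $A,B,\bar A,\bar B$ are real analytic functions on the closed interval $[t_0,T]$, and $M$ is any matrix with $n$ columns.

\subsection{The Layers}

Let $\dot\Psi=-\Psi A$ with $\Psi(T)=I$, and put $X=\Psi x$. Then $X(T)=x(T)$ and
\begin{equation}
dX=F(T-t)u\,dt+[C(T-t)X+D(T-t)u]\,dw, \label{X}
\end{equation}
where $F(s)$, $C(s)$, $D(s)$ are the values of $\Psi B$, $\Psi\bar A\Psi^{-1}$, $\Psi\bar B$ at $T-s$. Let $F_k,C_k,D_k$ be their Taylor coefficients at $s=0$. Define increasing subspaces of $\RR^n$ by
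\begin{equation}
\cR_j=\sum_{2k\le j}\Range D_k+\sum_{2k+1\le j}\big(\Range F_k+C_k\cR_{j-2k-1}\big),\quad j\ge0,\qquad \cR=\bigcup_j\cR_j. \label{R}
\end{equation}
The \emph{order} $\nu(\ell)$ of a row vector $\ell$ is the least $j$ with $\ell\cR_j\ne\{0\}$. It is $\infty$ if $\ell\cR=\{0\}$. By (\ref{R}), $\nu(\ell)\ge j$ if and only if
\begin{equation}
\ell D_k=0\ \ (2k<j),\qquad \ell F_k=0\ \ (2k+1<j),\qquad \nu(\ell C_k)\ge j-2k-1\ \ (k\ge0). \label{ord}
\end{equation}

Orders measure the strength of the control near $T$. During the last $\tau$ units of time, a control of finite energy moves $\ell X$ by $o(\tau^{\nu(\ell)/2})$. The noise coming from $\ell C_kX$ has size $\tau^{(2k+1)/2}$. If the control is the weaker of the two, this noise must vanish at $T$, which is a new terminal constraint. Accordingly, let $\cL_0$ be the row space of $M$, and define the layers
\begin{equation}
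\cL_{i+1}=\cL_i+\sum_{k\ge0}\{\ell C_k:\ \ell\in\cL_i,\ \ell\cR_{2k}=\{0\}\}. \label{L}
\end{equation}
They are stationary from $\cL=\cL_n$ on. The rows of $\cL$ that the control does not affect form the space
\begin{equation}
\cN=\{\ell\in\cL:\ \ell\cR=\{0\}\}. \label{N}
\end{equation}

\begin{theorem}\label{thm:tc}
Let (\ref{sys}) have analytic coefficients on $[t_0,T]$, and consider the condition
\begin{equation}
\ell\,\Psi(t_0)x_0=0\qquad\text{for all }\ell\in\cN. \label{test}
\end{equation}
\begin{enumerate}
\item If (\ref{test}) fails, then $\PP(Mx(T)=0)=0$ for every $u\in\cU_0$.
\item For each $p\in(0,1)$ there is a gain $\cK$ such that, for every $x_0$ satisfying (\ref{test}), the feedback $u=\cK x$ gives
\[
E\Big[\Big(\int_{t_0}^T(|x|^2+|u|^2)dt\Big)^{p/2}\Big]<\infty,\qquad Mx(T)=0\quad\text{a.s.}
\]
\item If no row of $\cL$ has finite even order, then 2) also holds with $p=2$.
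\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Necessity}

\begin{lemma}\label{lem:nec}
Let $u\in\cU_0$ and $\nu(\ell)\ge2k+1$. Then $\ell C_kX(T)=0$ almost surely on the event $\Omega_0=\{\ell X(T)=0\}$.
\end{lemma}

\emph{Proof.} For small $\tau\le1$, write $X(t)=\Phi_\tau(t)X(T-\tau)+Y_\tau(t)$ on $[T-\tau,T]$. Here $\Phi_\tau$ is the transition matrix of (\ref{X}), and $Y_\tau$ is the response to $u$ from the zero state. We first show that, for every row $\lambda$ with $\nu(\lambda)\ge j$,
\begin{equation}
\sup_tE|\lambda Y_\tau(t)|^2\le c\,\tau^j\,E\int_{T-\tau}^T|u|^2dt . \label{auth}
\end{equation}
For $j=0$ this is Lemma \ref{lem:sde}. For $j\ge1$ and $0\le s\le\tau$, (\ref{ord}) gives $\tau|\lambda F(s)|^2+|\lambda D(s)|^2\le c\tau^j$, which bounds the two terms containing $u$. In the remaining stochastic integral, expand $\lambda C(s)=\sum_{i<j}s^i\lambda C_i+O(s^j)$. By (\ref{ord}) and induction on $j$, the $i$th term contributes a factor $\tau^{2i+1}\tau^{\max(j-2i-1,0)}\le\tau^j$. The remainder contributes $\tau^{2j+1}$. This proves (\ref{auth}).

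Now fix $j=2k+1$. Switch $u$ off when the energy spent since $T-\tau$ reaches $\varepsilon^2$. The probability that this happens tends to zero with $\tau$. Applying (\ref{auth}) to the stopped control, and then letting $\varepsilon\to0$, shows that $\tau^{-j/2}\ell Y_\tau(T)\to0$ in probability.

Picard iteration gives $\Phi_\tau(T)=I_0+\dots+I_j+O(\tau^{(j+1)/2})$ in $L^2$, where $I_i$ is the $i$-fold iterated It\^o integral of $C$ over $[T-\tau,T]$. For $a\in\RR^n$ put
\[
\phi_\tau(a)=\tau^{-j/2}\ell(I_0+\dots+I_j)a,\qquad g_\tau(a)=\big(E\phi_\tau(a)^2\big)^{1/2},
\]
and write $X_\tau=X(T-\tau)$. Since $X_\tau\to X(T)$, the preceding estimates give $1_{\Omega_0}\phi_\tau(X_\tau)\to0$ in probability.

The Brownian filtration is left continuous, so there are events $\Omega_\tau\in\cF_{T-\tau}$ with $\PP(\Omega_\tau\triangle\Omega_0)\to0$. The integrals $I_i$ are independent of $\cF_{T-\tau}$. For each $\delta>0$, conditioning and Lemma \ref{lem:chaos} give
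\[
c_j\,\PP\big(\Omega_\tau\cap\{g_\tau(X_\tau)>\delta\}\big)\le\PP\big(\Omega_\tau\cap\{|\phi_\tau(X_\tau)|>\delta/2\}\big)\to0 .
\]
Thus $1_{\Omega_0}g_\tau(X_\tau)\to0$ in probability.

The $I_i$ are mutually orthogonal. Keeping only $I_1$ yields $g_\tau(a)^2\ge\int_0^1|\tau^{-k}\ell C(\tau s)a|^2ds$. Choose a polynomial $\psi$ with $\int_0^1\psi(s)s^ids=0$ for $i<k$ and $\int_0^1\psi(s)s^kds=1$. Then
\[
\int_0^1\psi(s)\,\tau^{-k}\ell C(\tau s)a\,ds=\ell C_ka+O(\tau)|a| ,
\]
so $|\ell C_ka|\le cg_\tau(a)+c\tau|a|$. Take $a=X_\tau$ and let $\tau\to0$. \done

\emph{Proof of Theorem \ref{thm:tc}, part 1).} Apply Lemma \ref{lem:nec} to finitely many spanning rows in each layer. It follows that $\ell X(T)=0$ for all $\ell\in\cL$, almost surely on $\{Mx(T)=0\}$.

If $\ell\in\cN$, then (\ref{ord}) and (\ref{L}) give $\ell F_k=\ell D_k=0$ and $\ell C_k\in\cN$ for all $k$. By analyticity, $\ell F(s)=\ell D(s)=0$ and $\ell C(s)\in\cN$ for all $s\in[0,T-t_0]$. Let the rows of $W$ be a basis of $\cN$. For a bounded deterministic matrix $C_W$ and every control,
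\begin{equation}
d(WX)=C_W(t)\,WX\,dw. \label{aut}
\end{equation}
If (\ref{test}) fails, then $WX(t_0)\neq0$. The transition matrix of (\ref{aut}) is invertible, so $WX(T)\neq0$ a.s. Hence $\{Mx(T)=0\}$ is a null event. \done

\subsection{A Contracting Feedback}

Say that a system (\ref{sys}) with smooth coefficients has an \emph{autonomous part} if, on some subinterval, there is a nonempty smooth matrix $W(t)$ of full row rank such that $WB=W\bar B=0$ and the rows of $\dot W+WA$ and $W\bar A$ lie in the row space of $W$. This property is unchanged by smooth time-dependent changes of state coordinates.

\begin{lemma}\label{lem:fb}
Let (\ref{sys}) have smooth coefficients and no autonomous part on a compact interval. For each $p\in(0,1)$ and $\theta>0$, there is a bounded, piecewise continuous, deterministic gain whose closed-loop transition matrix $\Phi$ over that interval satisfies $E|\Phi|^p\le\theta$.
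\end{lemma}

\emph{Proof.} We use induction on $n$, the case $n=0$ being trivial. By (\ref{pineq}), it is enough to work on one subinterval $[a,b]$, chosen independently of $\theta$, and to use zero gain elsewhere.

Since $W=I$ is excluded, $B$ and $\bar B$ do not both vanish identically. After passing to a subinterval and changing coordinates smoothly, there is a constant $u_0\in\RR^m$ such that either
\[
\text{(i) }\ \bar Bu_0=e_n,\qquad\text{or}\qquad\text{(ii) }\ \bar B=0\ \text{ and }\ Bu_0=e_n .
\]
Write $x=(\xi',\sigma)'$ with $\sigma$ scalar. The first $n-1$ equations form a system with state $\xi$ and control $(\sigma,u)$. It has no autonomous part, because such a part $W$ would give the autonomous part $[W\ \,0]$ of the original system. By induction, some feedback $\sigma=\kappa(t)\xi$, $u=\cK_0(t)\xi$ has a transition matrix $\Phi_0$ with $E|\Phi_0|^p\le\theta/2$.

\emph{Ideal resets.} Take a grid $a=s_0<\dots<s_l=b$ of mesh $\delta$, and use $u=\cK_0\xi$. Reset $\sigma$ to $\kappa(s_i)\xi(s_i)$ at each $s_i<b$, and to zero at $b$. On $[s_i,s_{i+1})$, Lemma \ref{lem:sde} gives
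\[
E|\sigma(t)-\kappa(t)\xi(t)|^2\le c\big(\delta+|\kappa(t)-\kappa(s_i)|^2\big)E|\xi(s_i)|^2 .
\]
The factor in parentheses is bounded, and its integral over $[a,b]$ tends to zero with $\delta$. Gronwall's inequality first bounds $E|\xi|^2$ uniformly in the grid. It then shows that the overall transition matrix tends to $\operatorname{diag}(\Phi_0,0)$ in $L^2$. Fix a grid for which the $p$th moment of its norm is less than $\theta$.

\emph{Resets by feedback.} Each reset is a deterministic matrix $I-e_n\lambda$, where $\lambda$ is a row with $\lambda e_n=1$. On an interval of length $h$, use
\[
u=-\sqrt{\gamma/h}\;u_0\lambda x\ \ \text{ in case (i)},\qquad u=-(\gamma/h)\,u_0\lambda x\ \ \text{ in case (ii)}.
\]
Rescale this interval to unit length. For fixed $\gamma$, the coefficients differ by $O(\sqrt h)$ from those of $dx=-\sqrt\gamma\,e_n\lambda x\,dw$ in case (i), and from those of $dx=-\gamma e_n\lambda x\,dt$ in case (ii). Up to $O(\sqrt h)$ in $L^2$, the transition matrix is therefore $I-e_n\lambda+\eta e_n\lambda$. In case (i), $\eta=\exp(-\sqrt\gamma\,\chi-\gamma/2)$ with $\chi$ standard normal, so $E\eta^p=e^{-p(1-p)\gamma/2}$. In case (ii), $\eta=e^{-\gamma}$. Taking $\gamma$ large and then $h$ small approximates the reset in $p$th moment.

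Use these gains on $[s_i,s_i+h]$ for $i<l$ and on $[b-h,b]$, and use $u=\cK_0\xi$ elsewhere. The transition matrix is a product of a fixed number of independent factors. First replace the reset factors by the ideal resets. Then replace the other factors by those over the full grid cells. By (\ref{pineq}), the total error has arbitrarily small $p$th moment. \done

\subsection{Sufficiency}

\emph{Proof of Theorem \ref{thm:tc}, parts 2) and 3).} Assume (\ref{test}). By (\ref{aut}), $\ell X\equiv0$ for $\ell\in\cN$ under every control. If $\cL=\cN$, the zero gain suffices.

Otherwise choose $\ell_1,\dots,\ell_q\in\cL$, of finite orders $\nu_1,\dots,\nu_q$, such that for each $j$ the $\ell_i$ with $\nu_i\ge j$ form a basis of $\{\ell\in\cL:\nu(\ell)\ge j\}$ modulo $\cN$. If $2k+1\le\nu_i$, then (\ref{L}) and (\ref{ord}) give
\begin{equation}
\ell_iC_k=\sum_lc^k_{il}\,\ell_l\pmod{\cN},\qquad c^k_{il}=0\ \text{ unless }\ \nu_l\ge\nu_i-2k-1. \label{cil}
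\end{equation}

\emph{Step 1: a model system.} Define constant matrices $\hat D_k,\hat F_k,\hat C_k$ as follows, all other entries being zero:
\begin{itemize}
\item row $i$ of $\hat D_k$ is $\ell_iD_k$ if $\nu_i=2k$;
\item row $i$ of $\hat F_k$ is $\ell_iF_k$ if $\nu_i=2k+1$;
\item entry $(i,l)$ of $\hat C_k$ is $c^k_{il}$ if $\nu_i=\nu_l+2k+1$.
\end{itemize}
Let $\hat D(s),\hat F(s),\hat C(s)$ be the polynomials with these coefficients. We claim that the system
\begin{equation}
d\rho=\hat F(1-r)\hat u\,dr+[\hat C(1-r)\rho+\hat D(1-r)\hat u]\,d\hat w,\qquad 0\le r\le\tfrac12, \label{model}
\end{equation}
has no autonomous part.

Suppose that $W$ is one. The rows of $\dot W$ lie in the row space of $W$, so $\mathcal W=\ker W(r)$ is a constant proper subspace of $\RR^q$. Comparing polynomial coefficients shows that $\mathcal W$ contains the ranges of all $\hat F_k$ and $\hat D_k$, and is invariant under all $\hat C_k$. We prove by induction on $j$ that $\mathcal W$ contains $\mathcal G_j=\spn\{e_i:\nu_i=j\}$, which is a contradiction. By the induction hypothesis,
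\[
\mathcal G_j^*=\sum_{2k=j}\Range\hat D_k+\sum_{2k+1=j}\Range\hat F_k+\sum_{2k+1\le j}\hat C_k\mathcal G_{j-2k-1}\subseteq\mathcal G_j\cap\mathcal W .
\]
Let $a\in\mathcal G_j$ be orthogonal to $\mathcal G_j^*$, and put $\ell=\sum a_i\ell_i$, so that $\nu(\ell)\ge j$. Orthogonality gives $\ell D_k=0$ if $2k=j$, and $\ell F_k=0$ if $2k+1=j$. For $2k+1\le j$, it also shows that the expansion (\ref{cil}) of $\ell C_k$ contains no $\ell_l$ of order $j-2k-1$. Hence $\nu(\ell C_k)\ge j-2k$. By (\ref{ord}), $\nu(\ell)\ge j+1$, and the choice of basis forces $a=0$. Thus $\mathcal G_j=\mathcal G_j^*\subseteq\mathcal W$, and the claim follows.

Let $\bar\nu=\max\nu_i$. Lemma \ref{lem:fb} provides a bounded gain $\hat\cK(r)$ for (\ref{model}) whose transition matrix $\hat\Phi(r)$ satisfies
\begin{equation}
E\big|2^{\bar\nu/2}\hat\Phi(\tfrac12)\big|^p\le\tfrac14. \label{contr}
\end{equation}

\emph{Step 2: scaling.} For $0<\tau\le T-t_0$, let $\Delta_\tau$ be the matrix with rows $\tau^{-\nu_i/2}\ell_i$. On $[T-\tau,T-\tau/2]$ set
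\[
t=T-\tau s,\qquad s=1-r,\qquad \rho=\Delta_\tau X,\qquad \hat u=\sqrt\tau\,u,\qquad d\hat w=\tau^{-1/2}dw .
\]
Equation (\ref{X}) gives
\[
d\rho_i=\tau^{(1-\nu_i)/2}\ell_iF(\tau s)\hat u\,dr+\big[\tau^{(1-\nu_i)/2}\ell_iC(\tau s)X+\tau^{-\nu_i/2}\ell_iD(\tau s)\hat u\big]d\hat w .
\]
By (\ref{ord}), the two coefficients of $\hat u$ equal the $i$th rows of $\hat F(s)$ and $\hat D(s)$ up to $O(\sqrt\tau)$. In the term containing $C$, the Taylor remainder formed by the indices $2k+1>\nu_i$ is $O(\sqrt\tau)X$. Since $\cN$ annihilates $X$, (\ref{cil}) turns the other Taylor terms into
\[
\sum_{2k+1\le\nu_i}\sum_l\tau^{(2k+1+\nu_l-\nu_i)/2}s^kc^k_{il}\,\rho_l=(\hat C(s)\rho)_i+O(\sqrt\tau)\rho .
\]
Under the feedback $\hat u=\hat\cK\rho$ we therefore have
\begin{align*}
d\rho&=[\hat F\hat\cK+O(\sqrt\tau)]\rho\,dr+\big\{[\hat C+\hat D\hat\cK+O(\sqrt\tau)]\rho+O(\sqrt\tau)X\big\}d\hat w,\\
dX&=O(1)\rho\,dr+[O(1)\rho+O(\sqrt\tau)X]\,d\hat w,
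\end{align*}
with deterministic coefficient matrices. Let $\rho_0,X_0$ be the values at $r=0$, and let $\|\cdot\|$ be the $L^2$ norm conditional on $\cF_{T-\tau}$. Apply Lemma \ref{lem:sde} first to the pair $(\rho,X)$ and then to each equation. This yields, uniformly in $\tau$,
\begin{equation}
\big\|\sup_r|\rho-\hat\Phi\rho_0|\big\|\le c\sqrt\tau\,(|\rho_0|+|X_0|),\qquad \big\|\sup_r|X-X_0|\big\|\le c\,(|\rho_0|+\sqrt\tau\,|X_0|). \label{est}
\end{equation}

\emph{Step 3: iteration.} Let $\tau_k=2^{-k}(T-t_0)$. On $\mathcal I_k=[T-\tau_k,T-\tau_{k+1})$ use the gain
\begin{equation}
\cK(t)=\tau_k^{-1/2}\,\hat\cK\Big(1-\frac{T-t}{\tau_k}\Big)\Delta_{\tau_k}\Psi(t), \label{gain}
\end{equation}
which does not depend on $x_0$. Put
\[
a_k=E|\Delta_{\tau_k}X(T-\tau_k)|^p,\qquad b_k=E|X(T-\tau_k)|^p,\qquad \varepsilon_k=\tau_k^{p/2}.
\]
Since $|\Delta_{\tau/2}X|\le2^{\bar\nu/2}|\Delta_\tau X|$, the estimates (\ref{pineq}), (\ref{contr}) and (\ref{est}) give, for a constant $c_0\ge1$,
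\begin{equation}
a_{k+1}\le\tfrac14a_k+c_0\varepsilon_k(a_k+b_k),\qquad b_{k+1}\le b_k+c_0a_k+c_0\varepsilon_kb_k. \label{rec}
\end{equation}
At each step, $b_k+2c_0a_k$ grows by a factor of at most $1+c\varepsilon_k$. As $\sum\varepsilon_k<\infty$, it stays bounded. Hence $a_{k+1}\le a_k/4+c\varepsilon_k$. Since $\varepsilon_{k+1}\ge\varepsilon_k/2$, it follows that $a_k\le c\varepsilon_k$.

Now (\ref{est}) and $u=\tau_k^{-1/2}\hat\cK\rho$ give $E\sup_{\mathcal I_k}(|x|+|u|)^p\le c$ for all $k$. Therefore
\[
E\Big[\Big(\int_{t_0}^T(|x|^2+|u|^2)dt\Big)^{p/2}\Big]\le c\sum_k\tau_k^{p/2}<\infty .
\]
So $u\in\cU_p$, and $X$ extends continuously to $T$. From $a_k\to0$ we get $\ell_iX(T)=0$ a.s.\ for every $i$. Together with $\cN$, these rows span $\cL\supseteq\cL_0$. This proves 2).

If all $\nu_i$ are odd, then $\hat D=0$ and $\hat C=0$. In that case $\hat\Phi$ is deterministic, and (\ref{contr}) gives $|2^{\bar\nu/2}\hat\Phi(\frac12)|\le\frac14$. By the triangle inequality, (\ref{rec}) holds with $a_k,b_k$ the corresponding $L^2$ norms and $\varepsilon_k=\sqrt{\tau_k}$. The same argument gives $E\sup_{\mathcal I_k}(|x|+|u|)^2\le c$, which proves 3). \done

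The theorem also determines the best probability of success in the mean-square class.

\begin{corollary}
For analytic coefficients, $\sup_{u\in\cU_2}\PP(Mx(T)=0)$ equals $1$ if (\ref{test}) holds, and $0$ otherwise. In the first case, for each $p\in(0,1)$ there is a constant $c$ such that, for every $\beta>0$, some control with $\mathcal E(u)\le\beta$ a.s.\ achieves $\PP(Mx(T)\ne0)\le c\beta^{-p/2}$.
\end{corollary}

\emph{Proof.} Switch off the feedback (\ref{gain}) when its energy reaches $\beta$, and apply Markov's inequality. The other case is part 1) of Theorem \ref{thm:tc}. \done

\section{Open-Loop and Closed-Loop Solutions}

We return to constant coefficients, with $\cS$, $M$ and $K$ as in Section III. Put $G=I-R^\dagger R$. The first condition in (\ref{opt}) says that $u=K_2x+Gz$ with a free control $z$. This gives the analytic system
\begin{equation}
dx=[(A+BK_2)x+BGz]dt+[(\bar A+\bar BK_2)x+\bar BGz]dw. \label{free}
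\end{equation}

\begin{theorem}\label{thm:all}
Let the coefficients be constant and $Q,R,H\ge0$. Let $\cN$ be the space (\ref{N}) for the system (\ref{free}) and the matrix (\ref{M}). The following are equivalent.
\begin{enumerate}
\item For some $t_0<T$, Problem (IR-LQ) is open-loop solvable at $(t_0,x_0)$ for every $x_0$.
\item $Q\cS=\{0\}$ and $\cN=\{0\}$.
\item For every $t_0<T$ and $p\in(0,1)$, Problem (IR-LQ) is closed-loop solvable in $\cU_p$ on $[t_0,T]$.
\end{enumerate}
Condition 2) is decided by a rank test on $(A,B,\bar A,\bar B,Q,R,H)$.
\end{theorem}

\emph{Proof.} Assume 1), and take $x_0\in\cS$. Then $K_1x_0=0$, so the second condition in (\ref{opt}) at $t_0$ gives $Qx_0=0$. Thus $Q\cS=\{0\}$. Whenever $Q\cS=\{0\}$, that second condition is void, and the optimal controls are exactly the $u=K_2x+Gz$ with $z\in\cU_0$ and $Mx(T)=0$. Since $\Psi(t_0)$ is invertible, Theorem \ref{thm:tc} gives 1)$\Rightarrow$2)$\Rightarrow$3). Clearly 3) implies 1).

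It remains to bound the computation when $Q\cS=\{0\}$. In this case $\cS$ is the smallest subspace that contains the ranges of $BG$ and $\bar BG$ and is invariant under $A$ and $\bar A$. Since $K_2$ vanishes on $\cS$, the matrix $\Psi(T-s)$ acts on $\cS$ as $e^{As}$. Hence $F_k=A^kBG/k!$ and $D_k=A^k\bar BG/k!$. On $\cS$ we have $C_0=\bar A$ and $(k+1)C_{k+1}=AC_k-C_kA$.

By induction, $\bar A\cR_j\subseteq\cR_{j+1}$ and $A\cR_j\subseteq\cR_{j+2}\subseteq\cS$. So $\cR_{j+2}=\cR_j$ with $j\ge1$ implies $\cR_j=\cS$. Counting dimensions gives $\cR_{2n-1}=\cR=\cS$.

Now run (\ref{L}) using only $k<n$. If the resulting space contains a nonzero row annihilating $\cS$, then $\cN\neq\{0\}$. If it does not, the rules with $k\ge n$ add nothing, and $\cN=\{0\}$. Thus only $C_0,\dots,C_{n-1}$ are needed. They are determined by the derivatives of $P$ at $T$ of orders less than $n$, which are obtained by differentiating (\ref{ric}). Here $\Upsilon$ is inverted on the fixed space $(\ker N)^\perp$, and $L'L$, $N'L$, $N'N$ contain no square roots. All these steps use boundedly many arithmetic operations and tests for zero, and none involves $t_0$ or $T$. \done

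If $Q\cS\ne\{0\}$, the problem may still be solvable at some initial states. To find them, let $\xi$ be the solution of (\ref{xi}), which does not depend on the control. The first two conditions in (\ref{opt}) are equivalent to
\begin{equation}
u=K_2\xi+Gz,\qquad y:=Zx-\Lambda(t)\xi\equiv0, \label{con}
\end{equation}
with $Z=Q\Sigma$ and $\Lambda=Q\Sigma K_1$. Indeed, under either set of conditions, (\ref{red}) and uniqueness give $\Pi x=\xi$.

Stack the drift and the diffusion coefficient of $y$ into one vector. It has the form $Z_1x+Yz-\Lambda_1(t)\xi$, where $\Lambda_1$ is analytic and the matrices
\[
Z_1=\begin{bmatrix}ZA\\Z\bar A\end{bmatrix},\qquad Y=\begin{bmatrix}ZBG\\Z\bar BG\end{bmatrix}
\]
are constant. So $y\equiv0$ implies $(I-YY^\dagger)(Z_1x-\Lambda_1\xi)\equiv0$. If some row of $(I-YY^\dagger)Z_1$ lies outside the row space of $Z$, append these equations to $y\equiv0$ and repeat. This leaves the solutions of (\ref{con}) unchanged and raises the rank of $Z$. After at most $n$ rounds, $(I-YY^\dagger)Z_1=Z_2Z$ for a constant matrix $Z_2$.

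With the final matrices, put $\Lambda_2=Z_2\Lambda-(I-YY^\dagger)\Lambda_1$, and let
\[
0=\dot\Xi+A_c'\Xi+\Xi A_c+\bar A_c'\Xi\bar A_c+\Lambda_2'\Lambda_2,\qquad\Xi(T)=0 .
\]
Under the substitution
\begin{equation}
z=-Y^\dagger(Z_1x-\Lambda_1\xi)+(I-Y^\dagger Y)z_1, \label{z}
\end{equation}
the pair $(x,\xi)$ obeys an analytic linear system with control $z_1$. Let $\tilde\Psi$ and $\tilde\cN$ be the objects of Section IV for this system and the matrix $[M\ \,0]$.

\begin{theorem}\label{thm:pair}
Let the coefficients be constant and $Q,R,H\ge0$. Problem (IR-LQ) is open-loop solvable at $(t_0,x_0)$ if and only if
\begin{equation}
Zx_0=\Lambda(t_0)\Pi x_0,\qquad \Xi(t_0)\Pi x_0=0,\qquad \ell\,\tilde\Psi(t_0)\begin{bmatrix}x_0\\\Pi x_0\end{bmatrix}=0\ \text{ for all }\ell\in\tilde\cN. \label{pair}
\end{equation}
For each $p\in(0,1)$, one gain produces an optimal control in $\cU_p$ from every such $x_0$.
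\end{theorem}

\emph{Proof.} ``Necessity.'' For an optimal control, $y\equiv0$. Thus $y(t_0)=0$ and the stacked vector vanishes a.e., which forces (\ref{z}). Under (\ref{z}) the stacked vector equals $Z_2y+\Lambda_2\xi$, so $\Lambda_2\xi=0$ a.e. Since
\[
\xi'(t_0)\Xi(t_0)\xi(t_0)=E\int_{t_0}^T|\Lambda_2\xi|^2dt
\]
and $\Xi(t_0)\ge0$, this is the second condition in (\ref{pair}). The third follows from $Mx(T)=0$ and Theorem \ref{thm:tc}.

``Sufficiency.'' By the second condition, $\Lambda_2\xi=0$. Under (\ref{z}), $y$ then solves a homogeneous linear equation, and it starts from zero by the first condition. So (\ref{con}) holds for every $z_1$. By the third condition, Theorem \ref{thm:tc} supplies a feedback $z_1$, linear in $(x,\xi)$ and with a gain independent of $x_0$, for which $Mx(T)=0$ a.s.\ and $u\in\cU_p$. This control is optimal by Theorem \ref{thm:red}. Along its trajectory $\xi=\Pi x$, so it is a feedback of $x$ alone. \done

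\section{Examples}

\emph{Example 2:} A single input can require $n-1$ layers. Let $n\ge2$, $J=Ex_1(T)^2$, and
\[
dx_i=x_{i+1}\,dw\ \ (i\le n-2),\qquad dx_{n-1}=u\,dt+(x_n+\beta u)\,dw,\qquad dx_n=0 .
\]
Here $\cS=\spn\{e_1,\dots,e_{n-1}\}$, $M=e_1e_1'$ and $V=0$. If $\beta=0$, then $\cR_0=\{0\}$, and the $i$th layer adds the row $e_{i+1}'$. Hence $\cN=\spn\{e_n'\}$. When $x_n(t_0)\ne0$, every control in $\cU_0$ has $x_1(T)\ne0$ a.s., although the infimum of the cost is zero. If $\beta\ne0$, the row $e_{n-1}'$ has order zero and the layers stop there. Then $\cN=\{0\}$, and the problem is solvable at every initial state.

\emph{Example 3:} The Riccati solution can decide the outcome. Let $\gamma\ge0$ and
\[
dx_1=u_1\,dt+u_2\,dw,\qquad dx_2=u_2\,dt,\qquad J=E\int_{t_0}^T(x_2^2+u_2^2)dt+E[x_1(T)^2+\gamma x_2(T)^2].
\]
Then $\cS=\spn\{e_1\}$, $M=e_1e_1'$ and $P=\operatorname{diag}(0,\pi)$, where $\dot\pi=\pi^2-1$ and $\pi(T)=\gamma$. Optimality requires $u_2=-\pi x_2$, which injects noise into $x_1$. The row $e_1'$ has order one, and $e_1'C_0=-\gamma e_2'$. For $\gamma>0$, the problem is solvable exactly when $x_2(t_0)=0$. For $\gamma=0$ it is always solvable, and part 3) of Theorem \ref{thm:tc} gives an optimal control in $\cU_2$.

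\begin{remark}
Two restrictions in Theorem \ref{thm:tc} cannot be dropped. First, for $dx=u\,dw$ and $x_0\neq0$, the state is a martingale whenever $u\in\cU_1$. So $x(T)=0$ is achievable in $\cU_p$ exactly when $p<1$. For the cost $Ex(T)^2$, the value is $0$ in $\cU_0$ and $x_0^2$ in $\cU_2$. Second, with two independent Brownian motions, the state of $dx_i=u\,dw_i$, $i=1,2$, is a time-changed planar Brownian motion. It cannot reach the origin from elsewhere with finite energy, although the control affects every nonzero linear function of the state.
\end{remark}

\section{Conclusions}

For analytic systems with one Brownian motion and controls of pathwise finite energy, the terminal constraint $Mx(T)=0$ obeys a zero--one law that is decided by at most $n$ layers of hidden constraints. For constant coefficients and positive semi-definite weights, this gives necessary and sufficient solvability conditions for the irregular LQ problem in that class, together with optimal linear feedback. In the mean-square class, condition (\ref{test}) remains necessary for the terminal constraint, and it is sufficient when all finite orders in $\cL$ are odd. By Example 1, no rank test covers LQ solvability in that class in general.

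\end{document}
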